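# The Price of Dimension in Resilient Consensus-based Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based multi-agent reinforcement learning is usually protected against $H$ Byzantine agents by aggregating the neighbors' parameter vectors robustly. Element-wise trimming works on every $(2H+1)$-robust network, but with $d$ parameters it can magnify the differences between the cooperative agents' updates by $\sqrt d$. We prove that no aggregation rule does better. The result covers every memoryless rule that reaches agreement on all such networks, with no assumption of continuity, symmetry or time invariance. In every norm, the optimal magnification is exactly the Banach–Mazur distance to the cube. On $\zeta$-robust networks, the optimal Euclidean magnification is $\Theta(1+\sqrt{dH/\zeta})$. Storing and exchanging $q$ linear projections of the parameters saves only a factor of order $\sqrt{\log(eq/d)}$. Finally, the projection-based method that was proposed to avoid this loss has finite magnification only for features that are pairwise parallel or orthogonal. Contrary to its convergence analysis, one Byzantine agent can make it diverge on a fixed network.

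## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team of agents acts in a shared environment and each member sees only its own reward. Consensus-based actor-critic methods train such a team without a coordinator (Zhang et al., 2018). Every agent fits a parametric model of the team's reward and value function, and after each local step it averages its parameters with those of its neighbors.

A single adversary can take over this average (Figura et al., 2021a). There are two classical defenses. Rules that stay in the convex hull of the cooperative vectors require connectivity that grows with the number $d$ of parameters (Vaidya, 2014). Element-wise trimming requires only a $(2H+1)$-robust network. However, the adversary can then choose an extreme cooperative value separately in every coordinate, and the approximated function may leave the range of all the cooperative rewards.

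Figura et al. (2021b) identified this overestimation and proposed a remedy: trim the projections of the received vectors on the current feature vector. Their aim was to keep the weak network condition of trimming while removing its error. This raises a question about the whole family of algorithms.

> *Is there any way to aggregate parameter vectors that works on all $(2H+1)$-robust networks and overestimates less than element-wise trimming?*

We show that there is none. We also determine how much additional connectivity, or linearly encoded state, a given improvement requires.

### 1.1 Relevant Work

Agreement inside the convex hull has a resilience threshold that grows with $d$, even on complete graphs (Mendes et al., 2015). On complete graphs, the dependence disappears once the output is allowed to lie in a constant multiple of the smallest ball around the cooperative inputs (Cambus et al., 2026). Milentijević and Schmid (2026) obtain the constant $\sqrt6$ iteratively with more than $3H$ agents. Dimension-free guarantees are also known under spectral conditions on the graph (He et al., 2022).

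The picture is different on general robust networks. In the framework of Kuwaranancharoen and Sundaram (2023), each analyzed algorithm loses a factor that depends on $d$, needs robustness that depends on $d$, or lacks a consensus guarantee. Lower bounds for robust aggregation (Allouah et al., 2023) and policy evaluation (Hairi et al., 2024) show that some bias is unavoidable. We know of no earlier result that forces every iterative rule to magnify heterogeneity by a factor that grows with $d$.

In MARL, element-wise trimming was analyzed by Wu et al. (2021), and the projection-based method by Figura et al. (2021b) and Ye et al. (2024). Lee and Panagou (2026) recover the attack-free limit through two-hop relaying, when links are attacked but all agents are cooperative.

Our proofs borrow several ideas. Deadlocks between groups of agents appear in the necessary conditions of Vaidya (2014). The link between Helly properties and parallelotopes goes back to Nachbin (1950), and the link with positive dependences to Boltyanski (1976). Our differentiation step is a one-sided version of that of Kirchheim (1994). Hoda (2023) combines a limiting norm with Nachbin's theorem in group theory.

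### 1.2 Contributions

We measure a rule by its *gain*: the largest ratio between the displacement of the cooperative parameters and the total size of the local updates that caused it. Our main result, Theorem 1, determines the optimal gain exactly for $2H+1\le\zeta\le3H$, in every norm. It also determines the Euclidean optimum up to an absolute constant for every $\zeta$. The upper bounds use standard algorithms, and the contribution is the lower bound for all rules.

Theorem 2 explains why trimming is special. Under natural symmetries, every rule with agreement and finite gain must preserve coordinate ranges in one fixed basis. Theorem 3 treats redundant linear encodings. Theorem 4 shows that the loss occurs in actual reward estimation, and Theorem 5 refutes the boundedness claimed for the projection-based method.

The lower bounds are worst-case over directed, time-varying networks of arbitrary size. They concern rules that are shared by all agents and do not depend on the network size. Protocols that use agent identities, relaying or message histories are outside their scope.

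### 1.3 Paper Organization

Section 2 defines the model, and Section 3 presents three algorithms. Section 4 states the general results, and Section 5 applies them to two learning scenarios. Appendix A contains the proofs, and Appendix B lists the classical facts that they use.

## 2 Background

### 2.1 Networked Learning Model

A finite set of agents communicates in rounds $t=0,1,\dots$ over directed graphs $\mathcal G_t$. At most $H\ge1$ agents are Byzantine and may send arbitrary, distinct vectors to their out-neighbors. The remaining agents form the cooperative set $\mathcal N^+$.

**Definition 1** (LeBlanc et al., 2013). A set of agents is *$\zeta$-reachable* if one of its members has at least $\zeta$ in-neighbors outside it. A graph on at least two agents is *$\zeta$-robust* if, of any two disjoint nonempty sets, at least one is $\zeta$-reachable.

**Assumption 1.** Every $\mathcal G_t$ is $\zeta$-robust, where $\zeta\ge2H+1$ is a fixed integer.

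Comparing a singleton with its complement shows that every agent has at least $\zeta$ in-neighbors.

### 2.2 Consensus Rules

**Definition 2.** A *rule* $F$ is a sequence of maps $F_t(x_0;x_1,\dots,x_n)\in\mathbb R^d$, defined for all $n\ge\zeta$ and all $x_j\in\mathbb R^d$, such that $F_t(x;x,\dots,x)=x$.

In round $t$, cooperative agent $i$ adds a local increment, transmits the result, and applies the rule:

$$\tilde x_t^i=x_t^i+w_t^i,\qquad x_{t+1}^i=F_t(\tilde x_t^i;\ \text{received vectors}).\tag{1}$$

The received vectors are listed in an arbitrary order. For example, the estimator $\phi(s)^Tx$ of the team-average reward uses

$$w_t^i=\alpha_t\big(r^i(s_t)-\phi(s_t)^Tx_t^i\big)\phi(s_t).\tag{2}$$

The critic has the same form with a temporal-difference error. Since $F_t$ may depend on $t$, the definition includes each sample path of a rule driven by the observed states or by shared randomness.

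A rule is *equivariant* if it commutes with $x\mapsto ax+b$ for all $a>0$ and $b\in\mathbb R^d$. It is *translation equivariant* if this holds for $a=1$. It is *recurrent* if every map in the sequence occurs infinitely often. The main theorem assumes none of these properties.

### 2.3 Agreement and Gain

Fix a norm $\|\cdot\|$ with unit ball $B$, and write $|\cdot|$ for the Euclidean norm. The root-mean-square error of a linear model is Euclidean after a change of basis.

An *execution from $c$* is a run of (1) in which all cooperative agents start at $c$ and only finitely many increments are nonzero. Its *cost* is $\sum_t\max_{i\in\mathcal N^+}\|w_t^i\|$.

**Definition 3.** A rule *achieves agreement* if $\max_{i,j\in\mathcal N^+}\|x_t^i-x_t^j\|\to0$ in every execution on a fixed graph. Its *gain* is the least $g$ such that every execution from any $c$ satisfies

$$\limsup_{t\to\infty}\max_{i\in\mathcal N^+}\|x_t^i-c\|\le g\cdot\text{cost}.$$

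The gain is infinite if no such $g$ exists.

For a translation equivariant rule, an increment common to all agents only shifts the trajectory. The gain therefore compares the error of the aggregated update with the heterogeneity of the local updates. Any rule that stays in the convex hull of the cooperative vectors has gain one.

Let $g^*$ be the infimum of the gain over all rules that achieve agreement. Let $\kappa$ be the least number for which there are $e_1,\dots,e_d$ with

$$\|v\|/\kappa\le\max_l|e_l^Tv|\le\|v\|\quad\text{for all }v.\tag{3}$$

This is the Banach–Mazur distance from $B$ to the cube.

## 3 Algorithms

### 3.1 Block-wise Trimming

**Algorithm 1.** Fix a basis and an integer $p\ge1$ with $(p+1)H+1\le\zeta$. Split the coordinates into $\lceil d/p\rceil$ blocks of size at most $p$. In each block, proceed as follows.

1. For every set $T$ of $(p+1)H+1$ received vectors, choose a point $\tau(T)$ that lies in the convex hull of every $pH+1$ of them.
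2. Return the average of the agent's own vector and all the points $\tau(T)$.

Any $p+1$ of the subsets in step 1 share a member, so $\tau(T)$ exists by Helly's theorem. This is essentially the rule of Vaidya (2014), applied to blocks. For $p=1$, $\tau(T)$ is a median and the rule is an element-wise weighted trimmed mean.

### 3.2 Projection-based Consensus

**Algorithm 2** (Figura et al., 2021b). Let $\phi_t\ne0$ be the current feature vector, and put $\Gamma_t=\phi_t\phi_t^T/|\phi_t|^2$.

1. Among the received values $\phi_t^Tx_j$ above $\phi_t^Tx_0$, discard the $H$ largest, or all of them if there are fewer. Do the same with the smallest values below $\phi_t^Tx_0$.
2. Let $\bar x$ be the mean of $x_0$ and the retained vectors. Return $x_0+\Gamma_t(\bar x-x_0)$.

The increment (2) is parallel to $\phi_t$. Hence this is exactly the consensus step in Algorithm 2 of that paper, with uniform weights.

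### 3.3 Trimming over Stored Projections

**Algorithm 3.** Given $q\ge5d$, put $p=\min\{d,\lfloor\log_5(q/d)\rfloor\}$. Split the coordinates into $\lceil d/p\rceil$ blocks of size at most $p$. Choose a $1/2$-net of at most $5^p$ points on the unit sphere of each block. Let $E\in\mathbb R^{q\times d}$ have these points as rows, padded with zero rows.

1. Store a vector $x\in\mathbb R^q$, and add $Ew$ when the parameter increment is $w$.
2. Aggregate the stored vectors by the element-wise case of Algorithm 1.
3. Use a minimizer $z$ of $\|Ez-x\|_\infty$ as the parameter estimate.

The estimate is never written back into the stored state.

## 4 Convergence Results

### 4.1 Arbitrary Rules

For $X\subset\mathbb R^d$, let $S_t(X)$ be the set of values $F_t(x_0;x_1,\dots,x_n)$ such that $x_0\in X$ and at most $H$ of the other arguments lie outside $X$. The operator $S_t$ is monotone, and $X\subset S_t(X)$. Given $c$ and sets $W_t\ni0$, define

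$$X_0=\{c\},\qquad X_{t+1}=S_t(X_t+W_t).\tag{4}$$

**Lemma 1.** *In every execution from $c$ with increments in $W_t$, the cooperative values at time $t$ lie in $X_t$. Conversely, for every $y\in X_T$ there is such an execution, with zero increments from round $T$ on, in which $2\zeta$ cooperative agents hold $y$ at all times $t\ge T$.*

Suppose from now on that the gain $g$ is finite. For $W_t=\varepsilon_tB$, Lemma 1 gives

$$X_T\subset c+g\Big(\sum_{t<T}\varepsilon_t\Big)B.\tag{5}$$

In particular, $g\ge1$. Define

$$R_s(X)=\bigcup_{t\ge s}S_t\circ\dots\circ S_s(X),\qquad \operatorname{hull}(X)=\bigcap_{s\ge0}\overline{R_s(X)}.$$

The sets $R_s(X)$ decrease with $s$. The hull consists of the points that can be approached from $X$, without increments, at arbitrarily late times. Taking a single nonzero $\varepsilon_s$ in (5) yields

$$R_s(c+\rho B)\subset c+g\rho B.\tag{6}$$

Put $m=2\lceil\zeta/H\rceil-3$. Thus $m\ge3$, with equality when $\zeta\le3H$.

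**Lemma 2.** *If $F$ achieves agreement, then for all $x_1,\dots,x_m$ the $m$ sets $\operatorname{hull}(\{x_b:b\ne a\})$ have a common point.*

We next turn these hulls into a distance. A finite set $Y$ is *$\rho$-attainable from $c$* if, for every $\eta>0$, some choice $W_t=\varepsilon_tB$ with $\sum_t\varepsilon_t\le\rho+\eta$ gives $Y\subset X_T$ for some $T$.

**Lemma 3.** *There is a function $D:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ with the following properties.*

1. *The point $y$ is $D(c,y)$-attainable from $c$, and $\|y-c\|/g\le D(c,y)\le\|y-c\|$.*
2. *$D(c,y)\le D(c,x)+D(x,y)$.*
3. *If $X$ is finite and $y\in\operatorname{hull}(X)$, then $D(c,y)\le\max_{x\in X}D(c,x)$.*

*If $F$ is translation equivariant, then $D$ is translation invariant.*

The function $D(c,\cdot)$ is Lipschitz even when $F$ is discontinuous, so it can be differentiated. Write

$$\mu(v)=\inf_{x\in\mathbb R^d,\ \tau>0}\frac{D(x,x+\tau v)}{\tau}\ \ge\ \frac{\|v\|}{g}.$$

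A *positive circuit* is a minimal linearly dependent set whose dependence has positive coefficients.

**Lemma 4.** *There is a point $x^*$ at which all the functions $D(c,\cdot)$, $c\in\mathbb Q^d$, are differentiable, and at which the set $U$ of their nonzero gradients satisfies*

$$\mu(v)\le\sup_{u\in U}u^Tv\le\|v\|\quad\text{for all }v.\tag{7}$$

*If $F$ achieves agreement, then every positive circuit in $U$ has at most $m-1$ members. In that case there is also a set $W\subset U$ of at most $2d$ vectors such that, for every $u\in U$, the vector $-u$ is a positive combination of at most $m-2$ members of $W$.*

The last lemma says that such a sparse set cannot approximate a Euclidean ball.

**Lemma 5.** *Let $U$ lie in the Euclidean unit ball of $\mathbb R^d$, with $\sup_{u\in U}u^Tv\ge|v|/g$ for all $v$. Suppose that each $u\in U$ is in the span of at most $k$ members of a fixed set of at most $2q$ vectors, where $q\ge d$. Then*

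$$g^2\ge\frac{d}{50k(1+\ln(q/d))}.$$

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\zeta\le3H$, then $g^*=\kappa$ in every norm, and element-wise trimming in a suitable basis attains this value. In the Euclidean norm, $g^*=\sqrt d$.*
2. *For every $\zeta$, in the Euclidean norm,*

$$\max\Big\{1,\frac1{10}\sqrt{dH/\zeta}\Big\}\le g^*\le\sqrt{\lceil3dH/\zeta\rceil}.$$

**Proof Sketch.** When $m=3$, Lemma 4 confines $U$ to $d$ lines, and (7) becomes an instance of (3). For general $m$, we apply Lemma 5. Algorithm 1 gives both upper bounds.

Thus a gain bounded independently of $d$ requires robustness of order $dH$. This is the same order that suffices for staying exactly in the convex hull.

### 4.2 Algorithm 2

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose that $\zeta\le3H$ and that $F$ is equivariant and recurrent, achieves agreement, and has finite gain. Then there is a fixed basis in which every coordinate of every output lies in the range of that coordinate over the cooperative inputs.*
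2. *Suppose that the features form a finite spanning set of nonzero vectors, each visited infinitely often. For every $\zeta$, Algorithm 2 has finite gain if and only if any two features are parallel or orthogonal.*

**Proof Sketch.** By equivariance, each direction in $U$ is protected at every location and scale. A step along $\phi$ protects only the directions parallel or orthogonal to $\phi$.

The condition in part 2 describes state aggregation, up to scaling. Under it, Algorithm 2 is itself element-wise trimming, performed one coordinate at a time.

### 4.3 Algorithm 3

An *encoded scheme of size $q$* has three parts: a linear map $E:\mathbb R^d\to\mathbb R^q$, an arbitrary decoder $\operatorname{Dec}:\mathbb R^q\to\mathbb R^d$, and a translation equivariant rule on $\mathbb R^q$ that achieves agreement and has finite gain.

Measure cost in the norm with unit ball $EB_2^d+\delta B_2^q$, where $B_2$ denotes a Euclidean unit ball. The second term represents rounding errors in the stored state. The scheme has *decoded gain* at most $g$ if, for some $\delta>0$, every execution from any $Ec$ satisfies

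$$\limsup_t\max_{i\in\mathcal N^+}|\operatorname{Dec}(x_t^i)-c|\le g\cdot\text{cost}.$$

**Theorem 3.** *Under Assumption 1, every encoded scheme of size $q\ge d$ has decoded gain at least*

$$\frac1{10}\sqrt{\frac{dH}{\zeta(1+\ln(q/d))}}.$$

*Algorithm 3 has decoded gain at most $8\sqrt{\lceil d/p\rceil}$. In particular, for $\zeta\le3H$, a size exponential in $d$ is necessary and sufficient for a decoded gain bounded independently of $d$.*

**Proof Sketch.** We apply Lemma 4 in $\mathbb R^q$, and then Lemma 5 to $E^TU$.

## 5 Learning Scenarios

The gain allows arbitrary increments. We now restrict them to the learning updates (2), with fixed reward functions.

In the first scenario, the features $\phi_0,\dots,\phi_{P-1}$ satisfy $P^{-1}\sum_s\phi_s\phi_s^T=I$. Choose $\beta>0$ such that

$$\beta B_2^d\subset Z:=\Big\{P^{-1}\sum_s\rho_s\phi_s:|\rho_s|\le1\Big\}.$$

The environment is a deterministic cycle of $K$ states, where $P$ divides $K$. State $s$ has feature $\phi_{s\bmod P}$.

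**Theorem 4.** *Let $F$ be continuous, equivariant and $P$-periodic. Suppose that it achieves agreement and has finite Euclidean gain $g$. For every $\epsilon>0$ there are $K$, a finite team, rewards $r^i(s)\in[-1,1]$ with cooperative average zero, periodic $\zeta$-robust graphs, an attack, and $t_0$ such that the updates (1)–(2), with $x_0^i=0$ and $\alpha_t=1/(t+t_0)$, satisfy*

$$\liminf_t\min_{i\in\mathcal N^+}|x_t^i|\ge\beta g-\epsilon.$$

Here $|x_t^i|$ is the root-mean-square error of the estimated team reward. If the features are all the vectors in $\{-1,1\}^d$, Khintchine's inequality allows $\beta=1/\sqrt2$. For $\zeta\le3H$, the error is then at least $\sqrt{d/2}-\epsilon$. By comparison, the least-squares fit of an agent's own reward, which needs no communication, has error at most one.

The second scenario has a fixed network and no heterogeneity in the rewards.

**Theorem 5.** *For every $H\ge1$ and $\zeta\ge2H+1$, there are a fixed $\zeta$-robust network with one Byzantine agent, an irreducible aperiodic chain on four states, features of full rank in $\mathbb R^3$, initial parameters, and $\bar\alpha>0$ with the following property. If all rewards are zero and $0<\alpha_t\le\bar\alpha$, then a nonanticipating attack makes both the reward parameters of Algorithm 2 and their disagreement grow exponentially, with probability one.*

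**Proof Sketch.** Groups of agents pursue one another around a regular polygon. By changing the mixing weight from feature to feature, the adversary turns each group slightly outward. This reproduces the expanding spiral of cyclic pursuit with an offset angle (Pavone and Frazzoli, 2007).

**Remark 1.** Theorem 5 contradicts the consensus and boundedness claims for the reward parameters in Section 4.2 of Figura et al. (2021b). That analysis uses the bound $\|(I-\mathbf 1\mathbf 1^T/N)C\|_2<1$ for connected row-stochastic matrices $C$. The bound fails, for example, when half of the agents put nearly all their weight on one agent and the other half on another. Our comparison is with the arXiv text; we have not checked the assumptions of the journal version (Ye et al., 2024).

## 6 Conclusion

Among memoryless rules for $(2H+1)$-robust networks, element-wise trimming has the optimal gain. Reducing the Euclidean gain to $g$ requires robustness of order $dH/g^2$ or, for encoded schemes on the same networks, a state exponentially large in $d/g^2$. Two questions remain open: whether Theorem 1 holds when the gain is measured only on fixed networks, and whether it holds for rules that know the number of agents.

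## Appendix A. Proofs of Theoretical Results in Sections 4 and 5

### A.1 Arbitrary Rules

**Proof (Lemma 1).** The first assertion follows by induction on $t$.

Call a graph *layered* if its agents can be ordered so that the first $2\zeta$ form a clique and every later agent has at least $\zeta$ earlier in-neighbors. Such a graph is $\zeta$-robust. Indeed, if a nonempty set is not $\zeta$-reachable, its earliest member is in the clique. The set then contains at least $\zeta+1$ clique members, so any two such sets intersect.

We construct recursively a *producer* of each $x\in X_t$. This is an agent, supported by finitely many others, that holds $x$ at time $t$. At time zero, any cooperative agent will do.

Let $x=F_t(z_0;z_1,\dots,z_n)\in X_{t+1}$. Write each argument that belongs to $X_t+W_t$ as $z_j=x_j+w_j$. Take producers of these $x_j$ on disjoint sets of cooperative agents, and give them the increments $w_j$ in round $t$. In that round, the producer of $x_0$ listens to the other producers and to distinct Byzantine agents that send the remaining arguments. It becomes a producer of $x$. The same $H$ Byzantine agents serve throughout.

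Add an idle clique of $2\zeta$ cooperative agents. In each round, every other agent whose in-neighbors have not been prescribed listens to this clique. All unspecified increments are zero. The resulting graphs are layered.

Finally, take $2\zeta$ producers of $y$. From round $T$ on, let them form a clique with no other in-neighbors, and let everyone else listen only to them. They keep the value $y$. ∎

**Proof (Lemma 2).** Put $j=\lceil\zeta/H\rceil-1$, so that $m=2j-1$ and $\zeta\le(j+1)H$. Take cooperative groups $V_1,\dots,V_m$ of size $2\zeta$, and $H$ Byzantine agents. Each cooperative agent listens to its own group, to $H$ members of every other group, and to all Byzantine agents. The Byzantine agents listen to everyone.

Suppose that two disjoint nonempty sets are both not $\zeta$-reachable. Each contains a majority of every group that it meets. A set of this kind that contains a Byzantine agent contains a majority of every group. Hence neither set contains a Byzantine agent, and the two meet different groups. One of them meets at most $j-1$ groups. Its members have at least $jH+H\ge\zeta$ in-neighbors outside it, a contradiction. The graph is therefore $\zeta$-robust.

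Fix $s$. Start at zero, and let the Byzantine agents always send each receiver its own value. Give the agents in $V_b$ the increment $x_b$ in round $s$, and use no other increments.

Fix $a$. An agent outside $V_a$ receives only $H$ vectors from $V_a$. All its other arguments are values of cooperative agents outside $V_a$. By induction, after round $t\ge s$ these agents hold values in

$$S_t\circ\dots\circ S_s(\{x_b:b\ne a\}).$$

The values are bounded by (6). By agreement, all cooperative agents converge along a subsequence to one point. Thus

$$\bigcap_{a=1}^m\overline{R_s(\{x_b:b\ne a\})}\ne\emptyset.$$

These sets are compact and decrease with $s$, so they have a common point. ∎

**Proof (Lemma 3).** Let $\operatorname{Cl}(A)$ be the smallest superset of $A$ that contains the hull of each of its finite subsets. Each of its points is obtained from finitely many points of $A$ by finitely many hull operations. For $\delta>0$, define

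$$K_0(c)=\operatorname{Cl}(\{c\}),\qquad K_{n+1}(c)=\operatorname{Cl}(K_n(c)+\delta B),$$

and $D_\delta(c,y)=\delta\min\{n:y\in K_n(c)\}$.

We claim that every finite subset of $K_n(c)$ is $n\delta$-attainable from $c$. This follows by induction from two observations about a $\rho$-attainable set $Y$.

- Every finite subset of $Y+\delta B$ is $(\rho+\delta)$-attainable, by appending one round.
- If $y\in\operatorname{hull}(Y)$, then $Y\cup\{y\}$ is $\rho$-attainable. To see this, let $Y\subset X_T$, and choose $y'\in R_T(Y)$ within $\eta$ of $y$. Rounds of zero cost give $Y\cup\{y'\}\subset X_{T'}$ for some $T'$. One more round, of cost $\eta$, adds $y$.

Clearly $D_\delta(c,y)\le\|y-c\|+\delta$. If $x\in K_n(c)$, monotonicity gives $K_l(x)\subset K_{n+l}(c)$, so $D_\delta$ has property 2. It has property 3 because the sets $K_n(c)$ increase and are closed under finite hulls.

Set $D=\limsup_{\delta\downarrow0}D_\delta$. Properties 2 and 3, attainability, and the upper bound pass to $D$. The lower bound follows from attainability and (5). If $F$ commutes with translations, so does the whole construction. ∎

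**Proof (Lemma 4).** Put $f_c=D(c,\cdot)$ for $c\in\mathbb Q^d$. Lemma 3 gives $f_c(y)-f_c(x)\le D(x,y)\le\|y-x\|$. Letting $c\to x$ shows that

$$\sup_c\big(f_c(y)-f_c(x)\big)=D(x,y).$$

By Rademacher's theorem, all the $f_c$ are differentiable outside one null set. Outside that set, define the measurable function $h(x,v)=\sup_c\nabla f_c(x)^Tv$. It satisfies $|h(x,v)|\le\|v\|$.

Fix $v\ne0$. By Fubini's theorem, almost every line parallel to $v$ meets the null set in a set of length zero. On such a line, integrating the derivative of each $f_c$ gives

$$\tau\mu(v)\le D(x,x+\tau v)\le\int_0^\tau h(x+\sigma v,v)\,d\sigma.$$

Lebesgue's differentiation theorem yields $h(x,v)\ge\mu(v)$ for almost every $x$. Choose $x^*$ at which this holds for all rational $v$. Both sides are Lipschitz in $v$, so (7) follows.

Now assume agreement. Suppose that $u_1,\dots,u_l\in U$ form a positive circuit with $l\ge m$. Write $\sum_i a_iu_i=0$ with $a_i>0$, and $u_i=\nabla f_{c_i}(x^*)$. Proper subsets are linearly independent. Hence, for every $b\le m$, there is $z_b$ with

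$$u_i^Tz_b=-1\quad\text{for all }i\ne b.$$

Apply Lemma 2 to the points $x^*+\tau z_b$, and call the common point $y_\tau$. Properties 1 and 3 of Lemma 3, with $c=x^*$, give $\|y_\tau-x^*\|=O(\tau)$.

For a given $i$, use the hull that omits $b=i$ if $i\le m$, and any of the hulls otherwise. Property 3 gives

$$f_{c_i}(y_\tau)\le f_{c_i}(x^*)-\tau+o(\tau).$$

By differentiability, $u_i^T(y_\tau-x^*)\le-\tau+o(\tau)$ for every $i$. Multiplying by $a_i$ and summing gives $0\le-\tau\sum_i a_i+o(\tau)$, which is false for small $\tau$.

By (7), $U$ lies in no closed half-space bounded by a hyperplane through the origin. It therefore positively spans $\mathbb R^d$. Choose a positively spanning subset $W$ of size at most $2d$. For $u\in U$, write $-u$ as a positive combination of linearly independent members of $W$. Together with $u$, these members form a positive circuit, so there are at most $m-2$ of them. ∎

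**Proof (Lemma 5).** The case $k=1$ is a classical estimate (see Carl and Pajor, 1988). We use a greedy argument that covers all $k$.

Necessarily $g\ge1$, and we may replace $U$ by its closure. Given $v$, choose $u\in U$ with $u^Tv\ge|v|/g$, and subtract from $v$ its projection on $u$. This multiplies $|v|^2$ by at most $1-g^{-2}$. After $n=\lceil g^2\rceil$ such steps, the squared residual is at most $|v|^2/e$. Hence every $v$ satisfies

$$|\Pi_Vv|\ge|\Pi_{V^\perp}v|\tag{8}$$

for some subspace $V$ spanned by at most $nk$ of the fixed vectors. Here $\Pi$ denotes orthogonal projection.

Put $\Lambda=1+\ln(q/d)$ and $\eta=1/(25\Lambda)$, and suppose that $nk\le\eta d$. The number of possible subspaces is at most

$$\Big(\frac{2eq}{\eta d}\Big)^{\eta d}=\exp\Big(d\,\frac{\ln50+\ln\Lambda+\Lambda}{25\Lambda}\Big)\le e^{0.2d}.$$

Let $v$ be standard Gaussian, and put $\theta=23/25$. For each of these subspaces, $\dim V\le d/25$, so the probability of (8) is at most

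$$\mathbb E\,e^{\theta(|\Pi_Vv|^2-|\Pi_{V^\perp}v|^2)/2}\le(1-\theta)^{-d/50}(1+\theta)^{-24d/50}\le e^{-0.26d}.$$

By the union bound, some $v$ violates (8) for all of them. This contradiction shows that $nk>\eta d$. Since $n\le2g^2$, the lemma follows. ∎

**Proof (Theorem 1).** *Lower bounds.* Let $F$ achieve agreement with finite gain $g$, and take $U$ from Lemma 4.

Suppose that $\zeta\le3H$, so $m=3$. Every $u\in U$ then has a negative multiple in $U$. Consider the distinct lines spanned by members of $U$. If they were dependent, a minimal dependent subfamily would contain at least three lines. Choosing a member of $U$ on the appropriate ray of each would give a positive circuit of that size, which is impossible.

The lines also span $\mathbb R^d$, so there are exactly $d$ of them. Let $e_l$ have dual norm one and span the $l$-th line. By (7),

$$\|v\|/g\le\sup_{u\in U}u^Tv\le\max_l|e_l^Tv|\le\|v\|.$$

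Thus $g\ge\kappa$.

In the Euclidean case, take any $e_l$ satisfying (3), and let $b_l$ be the dual basis. Then $|b_l|\ge1$. Averaging over signs gives a vector $v=\sum_l\pm b_l$ with $|v|^2\ge d$ and $\max_l|e_l^Tv|=1$. Hence $\kappa\ge\sqrt d$, and an orthonormal basis gives equality.

For general $\zeta$, apply Lemma 5 with $q=d$ and $k=m-2<2\zeta/H$.

*Gain of Algorithm 1.* Each output block lies in the convex hull of the cooperative input blocks. With $p=1$ and the coordinates in (3), induction gives $|e_l^T(x_t^i-c)|\le\text{cost}$. The gain is therefore at most $\kappa$.

For the Euclidean bound, take an orthonormal basis and $p=\lceil\zeta/H\rceil-2\ge\zeta/(3H)$. Every block of $x_t^i-c$ has length at most the cost. The gain is at most $\sqrt{\lceil d/p\rceil}$.

*Agreement of Algorithm 1.* We follow the argument of LeBlanc et al. (2013). With $N$ agents, every averaging weight is at least $\nu=2^{-N}$. Fix a coordinate and a time $t$ after the last increment. Let $[a,b]$ be its cooperative range, and put $\Delta=(b-a)/2$. Writing $x$ for this coordinate, define subsets of $\mathcal N^+$ by

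$$A_l=\{i:x_{t+l}^i>b-\nu^l\Delta\},\qquad A_l'=\{i:x_{t+l}^i<a+\nu^l\Delta\}.$$

They are disjoint, and they decrease with $l$ because every agent gives weight at least $\nu$ to itself.

If both are nonempty, one of them, say $A_l$, has a member with $\zeta$ in-neighbors outside it. Choose $T$ among these in-neighbors. The point $\tau(T)$ lies in the convex hull of their cooperative values, so its coordinate is at most $b-\nu^l\Delta$. That member is not in $A_{l+1}$.

After $N$ rounds one of the sets is empty, and the range has contracted by a factor of at most $1-\nu^N/2$. ∎

### A.2 Algorithms 2 and 3

**Proof (Theorem 2).** Let $F$ be equivariant and recurrent with finite gain, and take $x^*$ and $U$ from Lemma 4. Consider arguments $z=(z_0;z_1,\dots,z_n)$. Let $J$ contain $0$ and all but at most $H$ of the other indices. Equivariance and recurrence give

$$x^*+\tau F_t(z)\in\operatorname{hull}(\{x^*+\tau z_j:j\in J\})\quad\text{for }\tau>0.$$

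Apply property 3 of Lemma 3 and let $\tau\downarrow0$. This yields

$$u^TF_t(z)\le\max_{j\in J}u^Tz_j\quad\text{for every }u\in U.\tag{9}$$

Under the hypotheses of part 1, the proof of Theorem 1 shows that $U$ meets both rays of each of $d$ independent lines. Then (9) is the assertion.

Algorithm 2 is equivariant and recurrent. Suppose that its gain is finite. With $\zeta$ received copies of $z$, it returns

$$F_t(0;z,\dots,z)=\frac{\zeta-H}{\zeta-H+1}\Gamma_tz.$$

Applying (9) to $\pm z$ with $z\perp u$ shows that $\Gamma_tu$ is a multiple of $u$. Thus every $u\in U$ is parallel or orthogonal to each feature. If features $\phi$ and $\psi$ were neither parallel nor orthogonal, no $u\in U$ could be parallel to $\phi$. Then $U\perp\phi$, contrary to (7).

Conversely, suppose that the feature directions form an orthogonal basis. Algorithm 2 preserves the cooperative range of each coordinate in that basis, so its Euclidean gain is at most $\sqrt d$. ∎

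**Proof (Theorem 3).** Suppose that the decoded gain is at most $g$. Executions of zero cost give $\operatorname{Dec}(Ez)=z$. Apply Lemmas 3 and 4 in $\mathbb R^q$, with the norm of Section 4.3.

By Lemmas 1 and 3, cooperative agents can be brought from $0$ to $Ez$, and kept there, at a cost arbitrarily close to $D(0,Ez)$. Hence $D(0,Ez)\ge|z|/g$. Translation invariance gives $\mu(Ez)\ge|z|/g$. Since $\|Ez\|\le|z|$, (7) implies

$$|z|/g\le\sup_{u\in U}(E^Tu)^Tz\le|z|.$$

Every $E^Tu$ is in the span of at most $m-2$ members of $E^TW$, a set of size at most $2q$. Lemma 5 gives the lower bound.

For Algorithm 3, take $\delta=1$. Trimming ensures that $\|x_t^i-Ec\|_\infty\le2\cdot\text{cost}$. The decoded vector $z$ therefore satisfies $\|E(z-c)\|_\infty\le4\cdot\text{cost}$. The choice of nets gives $|v|\le2\sqrt{\lceil d/p\rceil}\,\|Ev\|_\infty$, which proves the upper bound. ∎

### A.3 Learning Scenarios

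**Proof (Theorem 4).** We build a block of rounds that produces a large displacement, show that it can be repeated, and then compare it with the learning recursion.

*One block.* Fix $\eta\in(0,1)$. By Lemma 1 and equivariance, there are $\varepsilon_0,\dots,\varepsilon_{T-1}$ with sum one and a point $y\in X_T$, starting from $c=0$, with $|y|>g-\eta$. Fix a derivation of $y$ from (4). It uses finitely many argument tuples.

For an integer $L\ge1$, put $\sigma=LP\beta$. Replace round $t$ by $\lceil L\varepsilon_t\rceil$ passes through the $P$ features, followed by one pass without increments. In the former passes, use increments $\rho\phi_s$ with $|\rho|\le1$. Since $\beta B_2^d\subset Z$, they can sum to any vector of length at most $\sigma\varepsilon_t$. The last pass contains a round whose map is $F_t$.

Apply the construction of Lemma 1. In that one round of each stage, the producers use the original tuples multiplied by $\sigma$. In all other rounds, each producer listens only to producers with its own value. After $K_1\le P(L+2T)$ rounds, $2\zeta$ agents hold $\sigma y$. Call them the *core*. For each cooperative agent, add another that has the opposite increments and listens to the idle clique.

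*Stability of the block.* Now start the agents anywhere within $\delta\sigma$ of zero, keeping the increments and Byzantine messages unchanged. By translation equivariance and (6), any run of rounds that use identical nominal values multiplies the largest error of the producers by at most $g$. Each of the other $T$ rounds evaluates a continuous, homogeneous map near one of finitely many scaled tuples. Hence there is $\delta\in(0,1)$, independent of $L$, for which the core ends within $\eta\sigma/g$ of $\sigma y$. By (5), all cooperative agents end within $C\sigma$ of zero, with $C$ independent of $L$.

Append $K_2$ rounds without increments, in which the core is a clique and all other agents listen only to it, in one fixed order. By (6), the core stays within $\eta\sigma$ of $\sigma y$.

Consider the core together with one follower, modulo translations. Its $P$-round map is continuous and positively homogeneous, and all its orbits converge to zero by agreement. By compactness of the unit sphere, every orbit halves its norm within a bounded number of steps. The convergence is therefore uniform on bounded sets. We can thus choose $K_2$, a multiple of $P$ independent of $L$, so that all cooperative agents finish within $\delta\sigma/4$ of a designated core agent. Put $K=K_1+K_2$.

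*Learning.* Repeat these graphs with period $K$. Let $r^i(s)$ be the coefficient $\rho$ of agent $i$ in round $s$ of the block. The rewards average to zero.

Let $c_n$ be the designated agent's value at time $nK$, and put $a_n=\alpha_{nK}$. Within block $n$, write $\phi=\phi(s_t)$ and define

$$c(nK)=c_n,\qquad c(t+1)=(I-\alpha_t\phi\phi^T)c(t),\qquad e_t^i=\frac{x_t^i-c(t)}{a_n}.$$

The Byzantine agents send $c(t+1)$ plus $a_n$ times their message in the block. By equivariance, the vectors $e_t^i$ obey (1) with increments

$$(\alpha_t/a_n)\,r^i(s_t)\phi-\alpha_t\phi\phi^Te_t^i.$$

As $t_0\to\infty$, this block map converges to the one above, uniformly in $n$ and on compact sets. Choose $t_0$ so that the two maps differ by at most $\sigma\min\{\delta/4,\eta\}$ per agent for all starts within $\delta\sigma$ of zero, and so that $a_n/a_{n+1}\le4/3$.

By induction, every block starts with all cooperative agents within $a_n\delta\sigma$ of $c_n$. Moreover,

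$$c_{n+1}=\big((1-Ka_n)I+O(a_n^2)\big)c_n+a_n(\sigma y+\xi_n),\qquad|\xi_n|\le2\eta\sigma.$$

Since $a_n\to0$ and $\sum_na_n=\infty$, we obtain $\limsup_n|c_n-\sigma y/K|\le2\eta\sigma/K$. Throughout block $n$, all cooperative agents are within $o(1)$ of $c_n$. Their asymptotic error is therefore at least $(g-3\eta)\sigma/K$. As $L\to\infty$, we have $\sigma/K\to\beta$. Taking $\eta$ small and $L$ large completes the proof. ∎

**Proof (Theorem 5).** *Environment.* Each agent has one action. The transitions $1\to2\to3\to0$ are deterministic, and state $0$ moves to $0$ or $1$ with equal probability. Start in state $1$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and set

$$\phi(0)=(0,1),\qquad\phi(s)=(e^{\mathrm i\pi s/3},0)\quad\text{for }s=1,2,3.$$

The corresponding projections satisfy $\Gamma_1+\Gamma_2+\Gamma_3=\frac32I$ on $\mathbb C$.

*Network.* Take $n=50\zeta$ groups $V_j$, $j\in\mathbb Z_n$, each of size $M\ge2\zeta$. An agent in $V_j$ listens to its own group, to $\zeta$ members of $V_{j+1}$, and to the Byzantine agent. The Byzantine agent listens to everyone.

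A nonempty set that is not $\zeta$-reachable must contain a cooperative agent. If it meets $V_j$, it contains a majority of $V_j$ and meets $V_{j+1}$. It therefore contains a majority of every group. Any two such sets intersect, so the network is $\zeta$-robust.

*One round.* All agents in $V_j$ will hold a common value $x_j\in\mathbb C$. In state $0$, the Byzantine agent echoes each receiver and nothing changes. In state $s\ne0$, the local step gives $\tilde x_j=(I-\alpha_t\Gamma_s)x_j$. The Byzantine agent sends $V_j$ the vector

$$\tilde x_j+(\tfrac12+\xi_{j,s})(\tilde x_{j+1}-\tilde x_j),\qquad|\xi_{j,s}|\le\tfrac12.$$

If the projections of $\tilde x_j$ and $\tilde x_{j+1}$ differ, trimming removes $H$ copies of the latter. In all cases, with $c=1/(M+\zeta-H+1)$, the new value is

$$\tilde x_j+c\,(\zeta-H+\tfrac12+\xi_{j,s})\,\Gamma_s(\tilde x_{j+1}-\tilde x_j).\tag{10}$$

Set $\bar\alpha=c^2$ and $a=\frac32(\zeta-H+\frac12)$.

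*One pass.* Let $\omega=e^{2\pi\mathrm i/n}$. Suppose that on entering state $1$ we have $x_j=\omega^jx_0\ne0$. Put $z_j=x_{j+1}-x_j=(\omega-1)x_j$.

Two of the three planar features have inner product at least $|z_j|/2$ in absolute value with $z_j$. Any $y_j\in\mathbb C$ is a combination of these two features with coefficients at most $2|y_j|/\sqrt3$ in absolute value. Hence, for $|y_j|\le|z_j|/5$, there are controls depending linearly on $y_j$ such that

$$\sum_s\xi_{j,s}\Gamma_sz_j=y_j,\qquad|\xi_{j,s}|\le\frac4{5\sqrt3}<\frac12.$$

Three applications of (10) give

$$x_j'=x_j+c(az_j+y_j)+e_j(y).$$

Here $e_j$ is continuous in $y=(y_j)_j$, and $|e_j(y)|\le Cc^2|x_0|$ for a constant $C$ that depends only on $\zeta$. Choose $M$ so large that $Cc\le|\omega-1|/10$. Then the map

$$y\longmapsto\big(-\mathrm iz_j/10-e_j(y)/c\big)_j$$

sends the product of the discs $|y_j|\le|z_j|/5$ into itself. By Brouwer's theorem it has a fixed point. The corresponding controls give

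$$x_j'=\chi x_j,\qquad\chi=1+c(a-\mathrm i/10)(\omega-1).$$

They can be chosen on entering state $1$, since the three states of the pass and their step sizes are then known. Finally,

$$\operatorname{Re}\chi=1+c\sin\frac{2\pi}n\Big(\frac1{10}-a\tan\frac\pi n\Big)>1,$$

because $a<3\zeta/2$ and $\tan(\pi/(50\zeta))<1/(15\zeta)$.

Starting from $x_j=\omega^j$, the values after $k$ passes are $\chi^k\omega^j$. With probability one, passes occur at the asymptotic rate $1/5$. Both the parameters and their disagreement grow exponentially. ∎

## Appendix B. Classical Results

Besides the theorems of Fubini and Brouwer and Lebesgue's differentiation theorem, we use the following facts.

1. **Rademacher.** A Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere.
2. **Helly.** A finite family of convex sets in $\mathbb R^p$ has a common point if every $p+1$ of them do.
3. **Carathéodory.** A nonzero positive combination of vectors is a positive combination of a linearly independent subset of them.
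4. **Steinitz** (see Davis, 1954). A set that positively spans $\mathbb R^d$ has a positively spanning subset of size at most $2d$.
5. **Khintchine** (constant due to Szarek, 1976). If $\phi$ is uniform on $\{-1,1\}^d$, then $\mathbb E|\phi^Tv|\ge|v|/\sqrt2$.
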